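\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Viol}{\mathrm{Viol}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Assured RL for Arbitrary Almost Sure Constraints:\\ A Barrier Decomposition with Optimal Violations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Reinforcement Learning (RL) in a finite Markov Decision Process whose trajectories must satisfy an arbitrary measurable condition with probability one. For conditions on single transitions, Castellano, Bazerque and Mallada showed that the value function splits off a barrier that does not depend on the rewards. We prove a finite-sample form of this decomposition for every condition. A barrier computed from the observed data satisfies the decomposition throughout training. Over $K$ episodes of length $H$, any agent that obeys it has an expected number of unsafe episodes of order at most
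\[
|\cS||\cA|H\,\big(H\log|\cA|+\log(|\cS|K)\big)\log K .
\]
The bound does not involve the memory needed to check the constraint, the number or precision of the costs, or a smallest transition probability. For $K$ at least polynomial in $|\cS||\cA|H$, no learned barrier that satisfies the decomposition does better in the worst case by more than a constant factor. Combined with optimistic planning, the barrier gives regret $\widetilde O(H\sqrt{|\cS||\cA|K})$ for returns in $[0,1]$. If in addition $K\le|\cA|^H$, its number of violations is optimal among all low-regret algorithms.
\end{abstract}

\noindent\textbf{Keywords:} Reinforcement Learning, Constrained MDPs, Almost Sure Constraints, Barrier Functions

\section{Introduction}

An agent that is trained on a physical system pays for each failure during training, and many failures are properties of a whole trajectory. A battery runs out, a component accumulates too much wear, or operations take place in a forbidden order. Constrained Markov Decision Processes \citep{altman} control such events on average. Almost sure constraints ask that they not occur at all, which raises the question of how many failures it takes to learn to avoid them.

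\citet{cbm} considered constraints on single transitions $(s,a,s')$, reported by a binary damage signal. Their main theorem is the decomposition $Q^\pi=Q^\pi+B^\pi$, where the barrier $B^\pi\in\{0,-\infty\}$ depends on feasibility alone. It leads to a barrier that is learned separately and masks the actions of another RL algorithm. \citet{tac} bounded the expected time needed to learn this barrier. \citet{l4dc} extended the decomposition to an integer damage budget, and learned it from $\widetilde O(|\cS||\cA|/p_{\min})$ samples of a generative model, where $p_{\min}$ is the smallest nonzero transition probability. Such a parameter also appears when shields \citep{shield} are built for unknown models \citep{robust}. For step-wise constraints there are online guarantees \citep{xiong,zuo}. The violation bound of \citet{xiong} has a term $|\cS|^2|\cA|H^2$, obtained by charging violations to transitions never seen before.

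Constraints with memory have been handled by enlarging the state. For vectors of cumulative costs, \citet{anytime} obtain a sample complexity proportional to the number of distinct cumulative costs, which can be exponential in the horizon. Their scheme for general costs relaxes the budgets and is exponential in their number. Counting new transitions does not help in this setting, because with real-valued costs every transition may be new. Sampled constraints have also been studied in optimization \citep{scenario}, including multistage problems \citep{maggioni,liu}. Those guarantees concern samples of a size fixed in advance, and they use convexity or other structure of the feasible sets.

In this work we show that no structure on the constraint is needed. We first state the decomposition for arbitrary sets of safe histories (Section~\ref{sec:decomposition}). Our main result, Theorem~\ref{thm:main}, shows that a barrier built from the agent's own samples satisfies the decomposition in every episode, and admits a number of violations that is polylogarithmic in $K$ whatever the agent does (Section~\ref{sec:constraints}). We then add a reward learner with $\sqrt K$ regret (Section~\ref{sec:assured}), and prove matching lower bounds on the violations (Section~\ref{sec:lower}). Section~\ref{sec:conclusions} lists what remains open. Three devices in the proofs come from earlier work. Backing up values through a tree of samples is the idea of sparse sampling \citep{kmn}. Doubling blocks, with a union bound over the order in which they are completed, are due to \citet{zcld}. The $1/n$ bonus with approximate optimism is due to \citet{eqo}.

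\section{Value function decomposition}\label{sec:decomposition}

Let $\cS$ and $\cA$ be finite sets of states and actions, with $|\cA|\ge2$, and let $H$ be the horizon. In this section $H=\infty$ is allowed. Each step produces an \emph{outcome} in a standard Borel space $\mathcal Y$. The outcome specifies the next state and any other signals, such as rewards and costs. A trajectory starts with a random outcome $Y_0$. At time $t$ the state $S_t$ is read from $Y_t$, the agent chooses $A_t$, and $Y_{t+1}$ is drawn from an unknown law $p_x$ that depends only on the \emph{cell} $x=(t,S_t,A_t)$.

The history at time $t$ is $h_t=(Y_0,A_0,\dots,A_{t-1},Y_t)$, and it is \emph{terminal} if $t=H$. Policies may be randomized and may depend on the history. We write $x(h,a)$ for the cell of a history and an action. For a function $g$ of histories, $pg(h,a)$ and $\Var g(h,a)$ are the mean and variance of $g(h,a,Y)$ when $Y\sim p_{x(h,a)}$.

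The constraint is a known measurable set $\cF$ of histories, closed under taking prefixes. The return is a known measurable function $u$ of the trajectory, with values in $[0,1]$. The problem is
\begin{equation}\label{eq:problem}
V^*:=\sup_\pi\ \E_\pi[u]\qquad\text{s.t.:}\quad h_t\in\cF\quad\textit{a.s.}\ \ \forall t,
\end{equation}
and we only consider kernels for which it is feasible.

\begin{remark}[Scope of the model]
Let $Y_{t+1}=(S_{t+1},R_{t+1},D_{t+1})$ contain a reward and a damage bit, let $u$ be the rescaled discounted return, and let $\cF$ consist of the histories without damage. This is the problem of \citet{cbm}. The safe transitions are unknown, because the law of the damage is unknown. Damage budgets, any number of real-valued cumulative costs, and temporal safety properties are other choices of $\mathcal Y$ and $\cF$. None of them changes $\cS$.
\end{remark}

Let $\I_{\{\cdot\}}$ be $0$ when its argument is true and $\infty$ otherwise. Expectations are Lebesgue integrals, so null events contribute nothing. Define
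\begin{align*}
Q^\pi(h,a)&:=\E_\pi\Big[u-\sum_t\I_{\{h_t\in\cF\}}\ \Big|\ h,a\Big],&
B^\pi(h,a)&:=\E_\pi\Big[-\sum_t\I_{\{h_t\in\cF\}}\ \Big|\ h,a\Big].
\end{align*}
Define $V^\pi(h)$ and $F^\pi(h)$ in the same way, starting from $h$ alone. Put $B^*:=\sup_\pi B^\pi$ and $F^*:=\sup_\pi F^\pi$. All these barriers take values in $\{0,-\infty\}$. The next lemma is a routine extension to histories of results in \citet{cbm,l4dc}.

\begin{lemma}[Exact barriers]\label{lem:exact}
\leavevmode
\begin{enumerate}
\item[(i)] For every policy, $Q^\pi=Q^\pi+B^\pi$ and $V^\pi=V^\pi+F^\pi$. A value $b\in\{0,-\infty\}$ satisfies $Q^\pi(h,a)=Q^\pi(h,a)+b$ for all $\pi$ if and only if $b\ge B^*(h,a)$. The same holds for $V^\pi$ and $F^*$.
\item[(ii)] $F^*$ is measurable. It equals $-\I_{\{h\in\cF\}}$ at terminal histories, and elsewhere
\begin{equation}\label{eq:bellman}
B^*(h,a)=-\I_{\{h\in\cF\}}+pF^*(h,a),\qquad F^*(h)=\max_aB^*(h,a).
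\end{equation}
\item[(iii)] A policy is feasible if and only if, almost surely, all its actions satisfy $B^*(h_t,A_t)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $u$ is bounded, $Q^\pi=-\infty$ exactly when $B^\pi=-\infty$, and likewise for $V^\pi$ and $F^\pi$. This gives (i).

Let $F_0(h)=-\I_{\{h\in\cF\}}$ and $F_{n+1}(h)=F_0(h)+\max_apF_n(h,a)$, with $F_{n+1}=F_0$ at terminal histories. These measurable functions decrease to a limit $F_\infty$. Put $B_\infty=F_0+pF_\infty$. By monotone convergence and the finiteness of $\cA$, the pair $(F_\infty,B_\infty)$ satisfies \eqref{eq:bellman}. Induction gives $F^\pi\le F_n$ for all $\pi$, so $F^\pi\le F_\infty$ and $B^\pi\le B_\infty$. At a nonterminal history with $F_\infty=0$ there is an action with $B_\infty=0$. A policy that takes only such actions stays almost surely in $\{F_\infty=0\}\subseteq\cF$. This proves (ii) and the sufficiency in (iii). If a policy takes an action with $B^*=-\infty$ with positive probability, then $B^\pi=-\infty$ there, so the policy is infeasible.
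\end{proof}

By part (i), the decomposition says exactly that a barrier does not rule out feasible actions. The zero function has this property too. The question for learning is therefore how much safety a barrier can provide while it keeps the decomposition.

\begin{definition}[Permissive barrier learner]\label{def:permissive}
A \emph{barrier learner} is a possibly randomized rule that, before each step, uses the observations so far to announce values $\hat B(h,a)\in\{0,-\infty\}$, $a\in\cA$, at the current history $h$. An \emph{agent} is any rule that then uses the observations so far to choose an action in $\arg\max_a\hat B(h,a)$. The learner is \emph{permissive} if, for every kernel and every agent, almost surely at every visited history,
\begin{equation}\label{eq:decomp}
Q^\pi(h,a)=Q^\pi(h,a)+\hat B(h,a)\qquad\text{for all }\pi\text{ and }a.
\end{equation}
\end{definition}

\section{Almost sure constraints}\label{sec:constraints}

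From now on $H$ is finite and there are $K\ge2$ episodes. We write $h_{k,t}$, $A_{k,t}$ and $x_{k,t}$ for the history, action and cell at time $t$ of episode $k$. Let $\Viol$ be the number of episodes with $h_{k,H}\notin\cF$. Set
\begin{equation}\label{eq:params}
M:=|\cS||\cA|H,\qquad J:=\lceil\log_2K\rceil,\qquad \Lambda:=H\ln|\cA|+3\ln(2MK),\qquad \Gamma:=2MJ\Lambda .
\end{equation}
Thus $M$ is the number of cells, and $\Gamma\ge3M$.

We realize the process by giving each cell $x$ a \emph{tape} of independent draws from $p_x$. The $i$-th visit to $x$ reads the $i$-th entry. The tapes, the initial outcomes and the agent's random seed are independent. For $0\le j<J$, \emph{block} $j$ of a tape consists of the entries $2^j,\dots,2^{j+1}-1$.

A \emph{configuration} $c$ assigns to each cell a number $c(x)\in\{0,\dots,J\}$. Let $\mathcal D^c_x$ be the list of entries in the first $c(x)$ blocks of $x$. If $c(x)\ge1$, let $n^c(x)=2^{c(x)-1}$ be the size of the last of these blocks. For $x=x(h,a)$, let $\hat p^cg(h,a)$ be the average of $g(h,a,y)$ over the entries $y$ of that last block.

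Let $c_k(x)$ be the number of blocks of $x$ that are completely read before episode $k$. A cell is visited at most once per episode, so for each cell $x$
\begin{equation}\label{eq:count}
\text{at most one visit has }c_k(x)=0,\quad\text{and at most }2^{j+1}\text{ visits have }c_k(x)=j+1 .
\end{equation}

The \emph{sampled barrier} imposes \eqref{eq:bellman} on the stored outcomes. At terminal histories $\hat F^c(h):=-\I_{\{h\in\cF\}}$, and elsewhere
\begin{equation}\label{eq:sampled}
\hat B^c(h,a):=-\I_{\{h\in\cF\}}+\sum_{y\in\mathcal D^c_{x(h,a)}}\hat F^c(h,a,y),\qquad \hat F^c(h):=\max_a\hat B^c(h,a).
\end{equation}
An empty sum is zero. The allowed actions are $\cB^c(h):=\arg\max_a\hat B^c(h,a)$. The recursion is defined at every history, including those that have never occurred. An outcome stored after one history is tested against all histories that lead to the same cell.

There may be uncountably many histories, so we cannot take a union bound over them. We integrate against a reference measure instead. For a cell $x$ at time $t$, let $\mu_x$ be $|\cA|^{t+1}$ times the law of $(h_t,A_t)$ under the uniformly random policy, restricted to the pairs with cell $x$. This measure is deterministic and has mass at most $|\cA|^H$.

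Let $\mathcal G_k$ be generated by the agent's seed and the first $k-1$ episodes. Given $\mathcal G_k$, episode $k$ follows some policy with fresh outcomes. Under any policy, the law of $(h_t,A_t)$ has density at most $|\cA|^{t+1}$ with respect to its law under the uniform policy. Hence, for every nonnegative function $g$ that is determined by $\mathcal G_k$,
\begin{equation}\label{eq:dom}
\E\big[g(h_{k,t},A_{k,t})\,\one\{x_{k,t}=x\}\ \big|\ \mathcal G_k\big]\le\int g\,d\mu_x .
\end{equation}

\begin{lemma}[No false alarms]\label{lem:alarm}
For each fixed pair $(h,a)$, almost surely $\hat B^c(h,a)\ge B^*(h,a)$ for all $c$. For every agent, almost surely $\hat B^{c_k}(h_{k,t},a)\ge B^*(h_{k,t},a)$ for all $k$, $t$ and $a$.
\end{lemma}

\begin{proof}
We prove the first claim by backward induction on time, starting from $\hat F^c=F^*$ at terminal histories. Suppose $B^*(h,a)=0$ and let $x=x(h,a)$. Then $h\in\cF$, and $F^*(h,a,y)=0$ for $p_x$-almost every $y$. For each such $y$, the induction hypothesis gives $\hat F^c(h,a,y)=0$ almost surely. This event involves only tapes of later times, which are independent of the tape of $x$. By Fubini's theorem it holds almost surely for every entry $y$ of that tape. So $\hat B^c(h,a)=0$.

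By Fubini's theorem again, almost surely the set of pairs $(h,a')$ such that $\hat B^c(h,a)<B^*(h,a)$ for some $c$ and $a$ is null for every $\mu_x$. The subset corresponding to $c=c_k$ is determined by $\mathcal G_k$. Applying \eqref{eq:dom} to its indicator gives the second claim.
\end{proof}

The next step is to show that the stored outcomes predict a fresh one at the histories the agent selects. The difficulty is that the agent has seen the data, and it controls both the history and the number of samples at every cell.

Call a family $f=(f^c)$ of $[0,1]$-valued functions of histories \emph{backward} if, for $h$ at time $t$, the value $f^c(h)$ is a jointly measurable function of $h$ and of the lists $\mathcal D^c_x$ of the cells at times $t,\dots,H-1$. Given such a family and a number $\lambda$, put
\[
\xi_{k,t}:=\Big[\lambda\,\big(pf^{c_k}-\hat p^{c_k}f^{c_k}\big)(h_{k,t},A_{k,t})-\lambda^2\Var f^{c_k}(h_{k,t},A_{k,t})\Big]^+
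\]
if $c_k(x_{k,t})\ge1$, and $\xi_{k,t}:=0$ otherwise.

\begin{lemma}[From stored to fresh outcomes]\label{lem:transfer}
For every backward family, every $\lambda\in[-1,1]$ and every agent, $\E\sum_{k,t}\xi_{k,t}\le\Gamma$.
\end{lemma}

\begin{proof}
For a pair $(h,a)$ with cell $x$ and a configuration with $c(x)\ge1$, define
\[
G^c(h,a):=n^c(x)\big[\lambda(pf^c-\hat p^cf^c)-\lambda^2\Var f^c\big](h,a),\qquad \Phi^c_x:=\int e^{G^c}\,d\mu_x .
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$, every centered random variable $X$ with $|X|\le1$ satisfies
\begin{equation}\label{eq:mgf}
\E e^X\le e^{\Var X}.
\end{equation}
Condition on the tapes of times later than that of $x$. Then $f^c(h,a,\cdot)$ is fixed, and the entries of the block are independent draws from $p_x$. By \eqref{eq:mgf}, $e^{G^c(h,a)}$ has conditional mean at most $1$. So $\Phi^c_x$ has conditional mean at most $|\cA|^H$.

We first deal with the agent's control of the sample sizes. A \emph{schedule} is a sequence of configurations that starts at zero and raises one coordinate by one at each step. It has at most $MJ+1$ terms, and there are at most $(M+1)^{MJ}$ schedules. For a fixed schedule $\sigma$, a cell $x$ and $0\le j<J$, let
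\[
Z^\sigma_{x,j}:=\ln\Big(1+\sum_{c\in\sigma:\ c(x)=j+1}\Phi^c_x\Big)\ \ge0 .
\]
This is a function of block $j$ of $x$ and of the tapes of later times. Given the tapes of times after $t$, the variables $Z^\sigma_{x,j}$ with $x$ at time $t$ are therefore independent. Each of them has conditional exponential moment at most $1+(MJ+1)|\cA|^H\le3MJ|\cA|^H$. Integrating out the tapes of time $0$, then those of time $1$, and so on, gives
\[
\E\exp\Big(\sum_{x,j}Z^\sigma_{x,j}\Big)\le\big(3MJ|\cA|^H\big)^{MJ}.
\]
Summing over schedules and applying Jensen's inequality, we obtain
\begin{equation}\label{eq:schedules}
\E\max_\sigma\sum_{x,j}Z^\sigma_{x,j}\le MJ\ln\big(6M^2J|\cA|^H\big).
\end{equation}

We now deal with the agent's choice of histories. Summing over the steps with $c_k(x_{k,t})\ge1$, let
\[
\rho:=\sum_{k,t}\frac{\exp G^{c_k}(h_{k,t},A_{k,t})}{1+\Phi^{c_k}_{x_{k,t}}} .
\]
The function $G^{c_k}$ and the numbers $\Phi^{c_k}_x$ are determined by $\mathcal G_k$. By \eqref{eq:dom}, each episode and cell contribute at most $1$ to $\E\rho$. Thus $\E\ln(1+\rho)\le\ln(2KM)$.

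On every sample path $c_1\le\dots\le c_K$, so some schedule $\sigma$ contains all these configurations. At a step with $x_{k,t}=x$ and $c_k(x)=j+1$ we then have
\[
2^j\xi_{k,t}=\big[G^{c_k}(h_{k,t},A_{k,t})\big]^+\le\ln(1+\Phi^{c_k}_x)+\ln(1+\rho)\le Z^\sigma_{x,j}+\ln(1+\rho).
\]
By \eqref{eq:count} there are at most $2^{j+1}$ such steps. Hence
\[
\sum_{k,t}\xi_{k,t}\le2\max_\sigma\sum_{x,j}Z^\sigma_{x,j}+2MJ\ln(1+\rho).
\]
By \eqref{eq:schedules}, the expectation is at most $2MJ\ln(12M^3JK|\cA|^H)$. This is at most $\Gamma$, because $12JK\le8K^3$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Finite-sample barrier decomposition]\label{thm:main}
Use the barrier $\hat B^{c_k}$ of \eqref{eq:sampled} in episode $k$. For every constraint $\cF$, every kernel for which \eqref{eq:problem} is feasible, and every agent:
\begin{enumerate}
\item[(i)] Almost surely, at every nonterminal history $h$ visited in any episode $k$, and for all $\pi$ and $a$,
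\[
V^\pi(h)=V^\pi(h)+\hat F^{c_k}(h),\qquad Q^\pi(h,a)=Q^\pi(h,a)+\hat B^{c_k}(h,a).
\]
In particular the learner is permissive, and it almost surely never blocks a feasible policy.
\item[(ii)] $\E[\Viol]\le M+4\Gamma\le5\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemmas~\ref{lem:exact} and~\ref{lem:alarm}. For part (ii), define the damage relative to the sampled barrier,
\[
D_{k,t+1}:=\one\big\{\hat B^{c_k}(h_{k,t},A_{k,t})=0,\ \hat F^{c_k}(h_{k,t+1})=-\infty\big\}.
\]
Feasibility gives $F^*(h_{k,0})=0$ almost surely, so $\hat F^{c_k}(h_{k,0})=0$ by Lemma~\ref{lem:alarm}. An unsafe episode ends with $\hat F^{c_k}(h_{k,H})=-\infty$. It therefore contains a step at which $\hat F^{c_k}$ drops from $0$ to $-\infty$. The action taken there maximizes $\hat B^{c_k}$, so $D_{k,t+1}=1$. Thus $\Viol\le\sum_{k,t}D_{k,t+1}$ almost surely.

By \eqref{eq:count}, the steps with $c_k(x_{k,t})=0$ contribute at most $M$. For the other steps take the backward family $f^c=\one\{\hat F^c=-\infty\}$ and $\lambda=1/2$. Suppose $\hat B^{c_k}(h_{k,t},A_{k,t})=0$. Then the conditional probability of damage is $q=pf^{c_k}(h_{k,t},A_{k,t})$. At this pair $\hat p^{c_k}f^{c_k}=0$ by \eqref{eq:sampled}, and $\Var f^{c_k}\le q$. So $\xi_{k,t}\ge q/2-q/4=q/4$. By Lemma~\ref{lem:transfer}, these steps contribute at most $4\Gamma$ in expectation.
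\end{proof}

\begin{remark}[Constraints with finite memory]
Suppose $\cF$ is recognized by a deterministic automaton with $N$ states that reads the history. For the family used in part (ii), $G^c(h,a)$ then depends on $(h,a)$ only through its cell and the automaton state. Replace $\mu_x$ by unit masses on one representative pair for each automaton state. Inequality \eqref{eq:dom} remains true for such integrands, so part (ii) also holds with $\ln N$ in place of $H\ln|\cA|$ in $\Lambda$. For $d$ binary damage signals with budgets at most $\Delta$, this term is at most $d\ln(\Delta+2)$. By comparison, the enlarged state space has up to $|\cS|(\Delta+1)^d$ safe states.
\end{remark}

\section{Assured reinforcement learning}\label{sec:assured}

Theorem~\ref{thm:main} makes no use of the return, so it applies to any reward learner. We now give one whose regret is also free of any dependence on the constraint. Define
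\[
\Reg(k):=kV^*-\E\sum_{i\le k}u(h_{i,H}).
\]
Let $\lambda:=\min\{1/4,\,2\sqrt{\Gamma/K}\}$ and $\beta:=8\Lambda/\lambda$. Set $\hat V^c:=u$ at terminal histories. Elsewhere, with $x=x(h,a)$, set
\begin{equation}\label{eq:values}
\hat Q^c(h,a):=\min\Big\{1,\ \hat p^c\hat V^c(h,a)+\frac{\beta}{n^c(x)}\Big\},\qquad \hat V^c(h):=\max_{a\in\cB^c(h)}\hat Q^c(h,a),
\end{equation}
where $\hat Q^c(h,a):=1$ if $c(x)=0$. The family $(\hat V^c)$ is backward. Algorithm~\ref{alg:assured} acts greedily with respect to these values.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\KwData{Constraint $\cF$, return $u$, number of episodes $K$}
\For{$k=1,\dots,K$}{
Let $c(x)$ be the number of complete blocks stored at each cell $x$\;
Observe $Y_0$ and set $h\leftarrow(Y_0)$\;
\For{$t=0,\dots,H-1$}{
Evaluate $\cB^c(h)$ by \eqref{eq:sampled} and $\hat Q^c(h,\cdot)$ by \eqref{eq:values}\;
Play $a\in\arg\max_{a'\in\cB^c(h)}\hat Q^c(h,a')$ and observe the outcome $y$\;
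Store $y$ at the cell $x(h,a)$ and set $h\leftarrow(h,a,y)$\;
}
}
\caption{Episodic Assured Planning}
\label{alg:assured}
\end{algorithm}

The analysis absorbs the variance terms into the function $\phi(v):=v+2\lambda(v^2-1)$. On $[0,1]$ it is increasing and $2$-Lipschitz, and $v-2\lambda\le\phi(v)\le v$. Every function $g$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:phi}
p[\phi(g)]=\phi(pg)+2\lambda\Var g .
\end{equation}

\begin{lemma}[Approximate optimism]\label{lem:optimism}
For every episode $k$, $\E\,\hat V^{c_k}(h_{k,0})\ge V^*-2\lambda-1/K$.
\end{lemma}

\begin{proof}
Let $W=u$ at terminal histories. Elsewhere, let $W(h)$ be the maximum of $pW(h,a)$ over $a\in\arg\max B^*(h,\cdot)$. By Lemma~\ref{lem:exact}(iii), $W(h_t)$ is a supermartingale under every feasible policy, so $V^*\le\E W(h_0)$. Define
\[
\Delta(h):=\max_c\big[\phi(W(h))-\hat V^c(h)\big]^+\in[0,1].
\]
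Let $\epsilon_t$ be the supremum of $(\E\Delta(h)^2)^{1/2}$ over fixed histories $h$ at time $t$ with $F^*(h)=0$. The expectation is over the tapes. Since $\phi(u)\le u$, we have $\epsilon_H=0$.

Fix such a history with $t<H$, and let $a$ attain $W(h)$. Then $B^*(h,a)=0$, so almost surely $a\in\cB^c(h)$ for all $c$, by Lemma~\ref{lem:alarm}. Write $\hat p_j$ for the average over block $j$ of $x(h,a)$, and omit the argument $(h,a)$. The variable $\frac\lambda2\big(p[\phi(W)]-\phi(W(h,a,Y))\big)$ is centered, is bounded by $1$ in absolute value, and has variance at most $\lambda^2\Var W$. By \eqref{eq:mgf} and Markov's inequality, outside an event $\mathcal E$ of probability at most $Je^{-4\Lambda}$, every $j<J$ satisfies
\[
\hat p_j[\phi(W)]+\beta2^{-j}\ \ge\ p[\phi(W)]-2\lambda\Var W\ =\ \phi(W(h)).
\]
The equality is \eqref{eq:phi}.

If $\hat Q^c(h,a)=1$, then $\hat V^c(h)=1\ge\phi(W(h))$. Otherwise put $j=c(x(h,a))-1$. Outside $\mathcal E$ we have $\phi(W(h))-\hat V^c(h)\le\hat p_j[\phi(W)-\hat V^c]\le\hat p_j\Delta$. So, almost surely,
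\[
\Delta(h)\le\one_{\mathcal E}+\max_j\hat p_j\Delta\le\one_{\mathcal E}+p\Delta+\Big(\sum_j(\hat p_j\Delta-p\Delta)^2\Big)^{1/2}.
\]
The function $\Delta(h,a,\cdot)$ depends only on later tapes. Given these, the last sum has mean at most $\sum_j2^{-j}p[\Delta^2]\le2p[\Delta^2]$. Moreover $\E\,p[\Delta^2]\le\epsilon_{t+1}^2$, because $F^*(h,a,y)=0$ for almost every $y$. Minkowski's inequality now gives $\epsilon_t\le\sqrt Je^{-2\Lambda}+(1+\sqrt2)\epsilon_{t+1}$.

It follows that $\epsilon_0\le3^H\sqrt Je^{-2\Lambda}\le1/K$, where we used $e^{2\Lambda}\ge4^H(2MK)^6$. The initial history $h_{k,0}$ is independent of the tapes and almost surely has $F^*=0$. Hence $\E\Delta(h_{k,0})\le1/K$. The lemma follows from $\hat V^{c_k}\ge W-2\lambda-\Delta$.
\end{proof}

\begin{theorem}[Regret and violations]\label{thm:regret}
For every feasible instance of \eqref{eq:problem}, Algorithm~\ref{alg:assured} satisfies
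\[
\max_{k\le K}\Reg(k)\le18\sqrt{\Gamma K}\qquad\text{and}\qquad\E[\Viol]\le5\Gamma .
\]
\end{theorem}

\begin{proof}
The second bound is Theorem~\ref{thm:main}. If $K<64\Gamma$, the first one holds because $\Reg(k)\le K$. Assume therefore that $K\ge64\Gamma$, so that $\lambda=2\sqrt{\Gamma/K}$.

Define $\xi_{k,t}$ with the family $(\hat V^c)$ and the parameter $-\lambda$. Let $e_{k,t}:=1$ if $c_k(x_{k,t})=0$, and $e_{k,t}:=\xi_{k,t}/\lambda+\beta/n^{c_k}(x_{k,t})$ otherwise. By Lemma~\ref{lem:transfer} and \eqref{eq:count},
\[
\E\sum_{k,t}e_{k,t}\le M+\Gamma/\lambda+2MJ\beta=M+9\Gamma/\lambda .
\]
Write $\hat V=\hat V^{c_k}$. The greedy choice and the definition of $\xi_{k,t}$ give
\[
\hat V(h_{k,t})\le\big(p\hat V+\lambda\Var\hat V\big)(h_{k,t},A_{k,t})+e_{k,t}.
\]
Since $\phi$ is increasing and $2$-Lipschitz on $[0,1]$, identity \eqref{eq:phi} turns this into
\[
\phi(\hat V(h_{k,t}))\le p[\phi(\hat V)](h_{k,t},A_{k,t})+2e_{k,t}.
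\]
Take expectations and sum over $t$. Using $v-2\lambda\le\phi(v)\le v$, we get
\[
\E\,\hat V(h_{k,0})\le\E\,u(h_{k,H})+2\lambda+2\,\E\sum_te_{k,t}.
\]
Together with Lemma~\ref{lem:optimism}, this gives $\Reg(k)\le4\lambda K+1+2M+18\Gamma/\lambda=17\sqrt{\Gamma K}+1+2M$ for every $k\le K$. Finally, $1+2M\le\Gamma\le\sqrt{\Gamma K}$.
\end{proof}

\begin{remark}[Discounted problems]
Suppose the horizon is infinite, the rewards lie in $[0,1]$ and $u=(1-\gamma)\sum_t\gamma^tR_{t+1}$. Reset the agent after $H=\lceil\ln K/(1-\gamma)\rceil$ steps, and apply the theorems to the truncated problem. Truncation can only increase $B^*$, so Theorem~\ref{thm:main}(i) also holds for the infinite-horizon value functions. It lowers the optimal value by at most $\gamma^H\le1/K$, which adds at most $1$ to the regret.
\end{remark}

\section{Lower bounds}\label{sec:lower}

For a constraint on single transitions, the algorithm of \citet{cbm} removes a state-action pair at each violation, so it has at most $|\cS||\cA|$ of them. We show that no bound independent of $K$ is possible for permissive learners under general constraints, and that $\Gamma$ is the correct order. We first describe one family of environments. We then use it against permissive learners and against arbitrary algorithms.

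\subsection{Setup}

Let $|\cS|,|\cA|,H\ge2$, so that $M\ge8$. Write $\cA=\{0,\dots,|\cA|-1\}$, fix a state $\bot$, and put $m=\lfloor H/2\rfloor\ge H/3$. A \emph{test cell} is a cell $(t,s,a)$ with $t\ge m$, $s\ne\bot$ and $a\ne0$. Their number $T$ satisfies $M/8\le T\le M$. Let $\mathcal L$ be a finite set of labels.

The initial outcome is a uniformly random pair $(x,\ell)$ of a test cell and a label. We call $x$ the \emph{ticket}, and the episode starts in the state of $x$. The first $m$ actions form the \emph{word} $z\in\cA^m$. Cells other than test cells keep the state unchanged and reveal nothing else. A test cell moves the state to $\bot$ and reveals a \emph{row} of independent bits. The row has one bit for each \emph{column} $(\ell',z')$, where $\ell'\in\mathcal L$ and $z'$ is a nonzero word. At most one test cell is played in an episode.

A trajectory is safe when both of the following hold:
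\begin{itemize}
\item no test cell other than the ticket is played;
\item either $z$ is the zero word, or the ticket is played and its bit in column $(\ell,z)$ is $0$.
\end{itemize}
The set $\cF$ consists of the safe trajectories and all nonterminal histories. The outcome space is finite, and always playing action $0$ is feasible. The kernels that we compare differ only in the means of the bits.

\subsection{Results}

\begin{theorem}[Optimality among permissive learners]\label{thm:lower1}
There are absolute constants $C,\kappa>0$ with the following property. If $|\cS|,|\cA|,H\ge2$ and $K\ge M^C$, then there are a constraint, a kernel and an agent for which every permissive barrier learner has $\E[\Viol]\ge\kappa\,\Gamma$.
\end{theorem}

\begin{proof}
Let $N=\lfloor K^{1/4}\rfloor$ and $\mathcal L=\{1,\dots,N\}^2$. The \emph{level} of the column $((n,i),z)$ is $n$. Each level has $w=N(|\cA|^m-1)$ columns. Put $b=\ln w$, and give the bits of level $n$ the mean $1-e^{-b/n}$.

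The agent performs a task $(x,n)$ for each test cell $x$ and each $n=1,\dots,N$, in lexicographic order. When this task begins, the agent has seen $n-1$ rows of $x$. Call a column of level $n$ \emph{clean} if it is zero in all these rows. If there is a clean column, let $(\ell,z)$ be the first one. Otherwise let $\ell=(n,1)$ and let $z$ be the zero word. The agent plays only action $0$ until an episode starts with $(x,\ell)$. In that episode it writes $z$, waits with action $0$, and plays $x$. This ends the task, and the remaining actions of the episode have no effect. After the last task it plays only action $0$. If a planned action is blocked, it continues arbitrarily.

We claim that almost surely no planned action is blocked. In an episode with the zero word, the planned actions have $B^*=0$, so they are allowed by \eqref{eq:decomp} and Lemma~\ref{lem:exact}(i). Suppose that, with positive probability, the first blocked action belongs to a plan with a clean column $(\ell,z)$ at a cell $x$. There are finitely many records of outcomes, actions and announcements. So one specific record that ends with this block has positive probability.

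Change the kernel by setting the mean of column $(\ell,z)$ at $x$ to zero. The probability of the record is the product of the probabilities of its outcomes and a factor that does not depend on the kernel. Since the column is clean, the record still has positive probability. Under the new kernel the plan is surely safe, so the blocked action has $B^*=0$. This contradicts permissiveness and proves the claim.

We may therefore analyze the agent without blocking. A given column of level $n$ is clean with probability $e^{-b(n-1)/n}\ge1/w$. So a clean column exists with probability at least $1-(1-1/w)^w\ge1/2$. The $n$-th row of $x$ has a $1$ in the selected column with probability $1-e^{-b/n}$, which is at least $b/(2n)$ when $n\ge b$. Thus, for $n\ge b$, task $(x,n)$ ends in a violation with probability at least $b/(4n)$. Whether it does is determined by the tapes.

Given the tapes, the durations of the $TN$ tasks are independent geometric variables with mean $TN^2$. They are therefore independent of the tapes. Their total has mean $T^2N^3\le M^2K^{3/4}\le K/2$ when $C$ is large. So all tasks end within $K$ episodes with probability at least $1/2$, and
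\[
\E[\Viol]\ge\frac{Tb}{8}\sum_{b\le n\le N}\frac1n .
\]
For large $C$ we have $b\le\ln K+M\le K^{1/16}$, so the sum is at least $\frac18\ln K$. We also have $b\ge\frac15(\ln K+H\ln|\cA|)\ge\Lambda/30$. Since $T\ge M/8$ and $J\le3\ln K$, the theorem follows.
\end{proof}

An algorithm that chooses its own actions need not be permissive, and it might avoid violations by giving up a little reward. The next theorem limits what can be gained in this way.

\begin{theorem}[A bound for all algorithms]\label{thm:lower2}
For each $\eta\in(0,1)$ there are constants $C,\kappa>0$ with the following property. Let $|\cS|,|\cA|,H\ge2$, $K\ge M^C$ and $|\cA|^H\ge(M\log_2K)^C$. Then there are a constraint and a return, the latter a sum of known rewards $r_t(A_t)$, such that every algorithm with $\max_{k\le K}\Reg(k)\le K^{1-\eta}$ for all feasible kernels has, for one of them,
\[
\E[\Viol]\ge\kappa\,MH\ln|\cA|\,\ln K .
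\]
\end{theorem}

\begin{proof}
Throughout, $C$ is sufficiently large in terms of $\eta$. We use a single label, so columns are nonzero words. Let $L=|\cA|^d$ be the least power of $|\cA|$ with $L\ge\log_2K$. Then $L\le M\log_2K$ and $d\le m/2$. Set $r_t(a)=a|\cA|^t/L$ for $t<d$, and $r_t=0$ otherwise. The return is $j/L$, where the \emph{level} $j\in\{0,\dots,L-1\}$ is the number whose digits are the first $d$ letters of the word.

Each level $j\ge1$ has $w=|\cA|^{m-d}\ge|\cA|^{H/6}$ columns. Put $b=\ln w$, so that $32\le b\le M$. Under the \emph{base kernel}, the bits of level $j$ have mean $\theta_j=2^{j-L}\le1/2$. We write $\E_0$ for expectation under it. We may assume $\E_0[\Viol]\le Mb\ln K$, since otherwise we are done.

Let $j_i$ be the level played in episode $i$. Under the base kernel, an episode with a nonzero word of level $j$ is unsafe with conditional probability at least $\theta_j$. The zero word has level $0$, and $K\theta_0\le1$. So Jensen's inequality gives
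\begin{equation}\label{eq:alpha}
\E_0[\Viol]\ge\sum_{i\le K}\alpha_i-1,\qquad\text{where }\alpha_i:=2^{\E_0[j_i]-L}.
\end{equation}

Fix $k$ with $K^{1-\eta/2}\le k\le K$, and put $n=\lceil3k/T\rceil\le4k/T$. Let $j$ be the largest level with $\theta_j\le bT/(16k)$. Since $\theta_1\le2/K$ and $b\ge32$, we have $j\ge1$. Since $bT\le k$, we have $j<L-1$, and so $\theta_j>bT/(32k)$.

Draw a \emph{planted kernel} as follows. Independently for each test cell, choose a uniform column of level $j$ and set its mean to zero. Every planted kernel has $V^*\ge j/L$, because writing the word of the ticket's planted column and playing the ticket is feasible. By the regret assumption, the average return of the first $k$ episodes has mean at least $j/L-K^{-\eta/2}\ge(j-1)/L$ under the mixture of planted kernels.

We compare this mixture with the base kernel on the first $n$ rows of every test cell. For one cell, the likelihood ratio is the number of all-zero columns of level $j$ divided by $wq$, where
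\[
q=(1-\theta_j)^n\ge e^{-2\theta_jn}\ge w^{-1/2}.
\]
Under the base kernel this ratio has mean $1$ and variance $(1-q)/(wq)\le w^{-1/2}$. The cells are independent. By the Cauchy--Schwarz inequality, the total variation distance is at most
\[
\tfrac12\big((1+w^{-1/2})^T-1\big)^{1/2}\le\sqrt T\,w^{-1/4}\le1/L,
\]
where we used $w\ge T^2L^4$.

Playing a test cell other than the ticket is a violation. So a test cell is read more than $n$ times in the first $k$ episodes only if it is the ticket more than $2k/T$ times, or $\Viol>k/T$. By the inequalities of Chebyshev and Markov, the probability under the base kernel that this happens for some cell is at most
\[
\frac{T^2}{k}+\frac{TMb\ln K}{k}\le\frac1L .
\]
Couple the first $n$ rows optimally, and use the same initial outcomes and random seed in both runs. The first $k$ episodes then coincide with probability at least $1-2/L$. Returns lie in $[0,1]$, so $\frac1k\sum_{i\le k}\E_0[j_i]\ge j-3$. Equivalently,
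\[
(\alpha_1\cdots\alpha_k)^{1/k}\ge\frac{\theta_j}{8}\ge\frac{bT}{256\,k}.
\]

Carleman's inequality \citep{hlp} states that $\sum_{k\le K}(\alpha_1\cdots\alpha_k)^{1/k}\le e\sum_{k\le K}\alpha_k$ for nonnegative numbers. With \eqref{eq:alpha}, it yields
\[
\E_0[\Viol]\ge\frac{bT}{256\,e}\sum_{K^{1-\eta/2}\le k\le K}\frac1k-1\ge\frac{\eta\,bT\ln K}{1024\,e}-1 .
\]
The theorem follows from $b\ge\frac H6\ln|\cA|$ and $T\ge M/8$.
\end{proof}

\begin{remark}[The cost of separating safety from reward]
Take $\eta=1/4$ and $M^{2C}\le K\le|\cA|^H$. Then $\log_2K\le M$, so the hypotheses of Theorem~\ref{thm:lower2} hold. Also $\Lambda=O(H\ln|\cA|)$, and $18\sqrt{\Gamma K}\le K^{3/4}$ for large $C$. Among all algorithms whose regret stays below $K^{3/4}$, the smallest worst-case expected number of violations is therefore
\[
\Theta\big(|\cS||\cA|H^2\log|\cA|\log K\big).
\]
In this range, a barrier that never looks at the rewards is within a constant factor of the best method that learns safety and reward jointly.
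\end{remark}

\section{Conclusions}\label{sec:conclusions}

We proved a finite-sample barrier decomposition for every almost sure constraint on trajectories. The sampled barrier keeps all feasible policies, works with any agent, and admits $O(\Gamma)$ violations in expectation. Once $K$ is polynomially large, this order is optimal among barriers that satisfy the decomposition. When also $K\le|\cA|^H$, it is optimal among all algorithms whose regret stays below $K^{3/4}$.

These results are statistical. Direct evaluation of \eqref{eq:sampled} stores the samples and takes time exponential in $H$. A general efficient method is unlikely, since finding a feasible policy is NP-hard already for two cumulative costs and a known kernel \citep{anytime}. Optimality is meant in the worst case over constraints, and special classes such as constraints on single transitions admit smaller bounds. The upper bounds cover stationary kernels, but the lower bounds use kernels that vary with time. We do not know whether stationarity saves a factor $H$, and we do not claim that the dependence of the regret on $H$ is optimal.

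\begin{thebibliography}{99}

\bibitem[Alshiekh et~al.(2018)]{shield}
M.~Alshiekh, R.~Bloem, R.~Ehlers, B.~K\"onighofer, S.~Niekum, and U.~Topcu.
Safe reinforcement learning via shielding. In \emph{AAAI}, 2018.

\bibitem[Altman(1999)]{altman}
E.~Altman. \emph{Constrained Markov Decision Processes}. Chapman and Hall/CRC, 1999.

\bibitem[Calafiore and Campi(2006)]{scenario}
G.~Calafiore and M.~Campi. The scenario approach to robust control design.
\emph{IEEE Transactions on Automatic Control}, 2006.

\bibitem[Castellano et~al.(2020)]{cbm}
A.~Castellano, J.~Bazerque, and E.~Mallada.
Assured RL: Reinforcement learning with almost sure constraints. arXiv:2012.13036, 2020.

\bibitem[Castellano et~al.(2022)]{l4dc}
A.~Castellano, H.~Min, J.~Bazerque, and E.~Mallada.
Reinforcement learning with almost sure constraints. In \emph{L4DC}, 2022. arXiv:2112.05198.

\bibitem[Castellano et~al.(2023)]{tac}
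A.~Castellano, H.~Min, J.~Bazerque, and E.~Mallada.
Learning to act safely with limited exposure and almost sure certainty.
\emph{IEEE Transactions on Automatic Control}, 2023. arXiv:2105.08748.

\bibitem[Hamel-De~le Court et~al.(2026)]{robust}
E.~Hamel-De~le Court, T.~Badings, A.~Abate, F.~Belardinelli, and F.~Fabiano.
Robust shielding for safe reinforcement learning. arXiv:2606.00270, 2026.

\bibitem[Hardy et~al.(1952)]{hlp}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, second edition, 1952.

\bibitem[Kearns et~al.(2002)]{kmn}
M.~Kearns, Y.~Mansour, and A.~Ng.
A sparse sampling algorithm for near-optimal planning in large Markov decision processes.
\emph{Machine Learning}, 2002.

\bibitem[Lee and Oh(2025)]{eqo}
H.~Lee and M.~Oh. Minimax optimal reinforcement learning with quasi-optimism. In \emph{ICLR}, 2025. arXiv:2503.00810.

\bibitem[Liu(2019)]{liu}
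R.~P. Liu. On feasibility of sample average approximation solutions. arXiv:1904.00137, 2019.

\bibitem[Maggioni et~al.(2016)]{maggioni}
F.~Maggioni, M.~Bertocchi, F.~Dabbene, and R.~Tempo.
Sampling methods for multistage robust convex optimization problems. arXiv:1611.00980, 2016.

\bibitem[McMahan and Zhu(2024)]{anytime}
J.~McMahan and X.~Zhu. Anytime-constrained reinforcement learning. In \emph{AISTATS}, 2024. arXiv:2311.05511.

\bibitem[Xiong et~al.(2023)]{xiong}
N.~Xiong, Y.~Du, and L.~Huang.
Provably safe reinforcement learning with step-wise violation constraints. In \emph{NeurIPS}, 2023. arXiv:2302.06064.

\bibitem[Zhang et~al.(2024)]{zcld}
Z.~Zhang, Y.~Chen, J.~D. Lee, and S.~S. Du.
Settling the sample complexity of online reinforcement learning. In \emph{COLT}, 2024.

\bibitem[Zuo et~al.(2026)]{zuo}
Q.~Zuo, F.~E. Stradi, L.~Xue, and S.~Vakili.
Instance-dependent regret for CMDPs with step-wise constraints. arXiv:2610.02520, 2026.

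\end{thebibliography}

\end{document}
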